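# Smoothing with Excess Columns: Optimality Guarantees for Bilinear Low-Rank Recovery without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models in computer vision are commonly fitted by applying a second-order method to a bilinear factorisation. Most guarantees against false minima need restricted isometry or random sampling. Structured missing data and non-rigid structure from motion offer neither.

For rank-one measurements we introduce an objective in which $k$ excess columns smooth an $\ell_1$ data term. For all data, a local minimum exceeds the value of any rank-$r$ competitor by at most $36/\sqrt k$ times their squared distance.

We apply this to any fixed regular operator with a spectral gap $\eta>0$ and degree at least a constant times $r(\log N/\eta)^6$, where $N$ is the problem size. Suppose that the sought matrix has uniformly random singular vectors and arbitrary singular values. Then, with high probability, $O(r^3\log^4N/\eta^2)$ excess columns remove all false local minima for exact data. For noisy data, and for a differentiable version of the objective, we bound the error of every second-order point. The result covers sufficiently wide cyclic bands of observations, and non-rigid structure from motion with regular occlusion patterns and isotropic viewing directions. We also exclude false minima for fully observed incoherent matrices with sparse adversarial outliers.

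## 1 Introduction

Many reconstruction problems ask for a matrix of known rank that explains linear measurements,

$$\min_{\operatorname{rank}(X)\le r}\|\mathcal A(X)-b\|^2,\qquad \mathcal A:\mathbb R^{m\times n}\to\mathbb R^p. \tag{1}$$

Writing $X=BC^T$ makes fast local solvers available, but they may stop at a false minimum.

Valtonen Örnhag, Olsson and Heyden [22] proposed to give $B$ and $C$ more than $r$ columns and to penalise the excess through the *pseudo-singular values*

$$\gamma_i(B,C)=\tfrac12\big(\|Be_i\|^2+\|Ce_i\|^2\big). \tag{2}$$

They showed that a suitably normalised rank-$r$ local minimiser solves (1) when $\mathcal A$ has the restricted isometry property (RIP) and a singular value test is passed.

The applications that motivate this approach lie outside that theory. One unobserved entry puts a rank-one matrix in the kernel of $\mathcal A$. So does moving one point along its viewing ray in one frame. Theories based on uniform random sampling do not apply either, because visibility is decided by the scene and the camera path.

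We prove a guarantee for such operators. The operator is fixed and may be strongly structured. It enters through two computable numbers, a degree and a spectral gap, and the only randomness is in the orientation of the sought matrix. The guarantee covers every local minimiser, with no test to be passed afterwards. A new objective is needed, since the one in [22] can have false minima in this setting for every number of columns (Section 6).

## 2 Related Work

Under RIP the factorised problem has no false minima [3]. Zhang [25] determined how overparameterisation compensates for a large condition number, and McRae and Zhang [18] treated nuclear norm regularisation. For uniformly random missing entries, false minima were excluded in [10, 11]. These results use a penalty that keeps the iterates incoherent, and their sampling rates grow with the condition number of the sought matrix. For deterministic patterns the plain factorisation can have exponentially many false minima [23].

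Convex relaxation is better understood. Candès and Recht [5] introduced the dual certificates and the random orthogonal model used here, and the optimal rate for random sampling was recently obtained in [13, 24]. For a fixed $d$-regular pattern, Bhojanapalli and Jain [2] proved exact recovery of all strongly incoherent matrices. They assume that the mask has second singular value $O(\sqrt d)$ and that $d$ is at least of order $r^2$. Convex guarantees transfer to those local minimisers of a factorisation that happen to be rank deficient [4], but say nothing about the others.

The closest work is that of McRae [16, 17], who obtains landscape guarantees beyond RIP for overparameterised least squares, with applications to phase retrieval and rank-one measurements. We borrow two devices from this literature. One is to average the second-order condition over columns, as in Mei et al. [19]. The other is to discard the part of a competitor that lies in the range of the current factor [16, 25]. To our knowledge, the smoothing introduced below and the certificate construction in the supplementary material are new.

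The contributions are:

- An objective whose second-order points obey a global inequality, for all rank-one measurements and all data (Theorem 1).
- Absence of false minima for randomly oriented matrices under every regular operator with a spectral gap and sufficient degree. The required degree is linear in the rank, and the condition number of the matrix plays no role (Theorem 2).
- Absence of false minima for fully observed incoherent matrices with adversarial outliers (Theorem 3).

## 3 Smoothing with Excess Columns

### 3.1 Rank-One Measurements

Throughout,

$$\mathcal A(X)_\ell=f_\ell^TXg_\ell,\qquad \ell=1,\dots,p.$$

The measurements carry weights $\pi_\ell>0$. On $\mathbb R^p$ we use $\langle w,z\rangle=\sum\pi_\ell w_\ell z_\ell$ and its norm, together with $\|z\|_1=\sum\pi_\ell|z_\ell|$ and $\|z\|_\infty=\max|z_\ell|$. Thus $\mathcal A^*w=\sum\pi_\ell w_\ell f_\ell g_\ell^T$. For matrices and operators, $\|\cdot\|$ is the operator norm. By scaling the weights we may always assume

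$$\sum_\ell\pi_\ell f_\ell f_\ell^T\preceq I,\qquad \sum_\ell\pi_\ell g_\ell g_\ell^T\preceq I. \tag{3}$$

### 3.2 The Objective

Let $B=[B_1\ B_2]$ and $C=[C_1\ C_2]$, with $r$ main columns followed by $k\ge1$ excess columns. The columns are not sorted. Stack the factors as $W=\binom BC=[W_1\ W_2]$ and put

$$z_\ell=f_\ell^TBC^Tg_\ell-b_\ell,\qquad t_\ell=\tfrac12\big(\|B_2^Tf_\ell\|^2+\|C_2^Tg_\ell\|^2\big).$$

Here $t_\ell$ is the size of the excess columns as seen by measurement $\ell$. For $\lambda>0$ and $\varepsilon\ge0$ define

$$\mathcal F_\varepsilon(W)=\lambda\sum_{i=1}^{r+k}\gamma_i+\frac1{\sqrt k}\sum_{i>r}\gamma_i+\sum_\ell\pi_\ell\sqrt{z_\ell^2+t_\ell^2/k+\varepsilon^2}. \tag{4}$$

Moving a randomly chosen excess column changes $z_\ell$ by an amount whose mean square is of order $t_\ell/k$. The curvature of the corresponding square root is at most $\sqrt k/t_\ell$. The factor $t_\ell$ cancels in each measurement separately, so the iterates need not be incoherent.

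We compare (4) with the factorised nuclear norm objective

$$\mathcal G(W)=\tfrac\lambda2\|W\|_F^2+\|\mathcal A(BC^T)-b\|_1,$$

which is defined for any number of columns. If $W_0$ has $r$ columns, then

$$\mathcal G(W)\le\mathcal F_\varepsilon(W),\qquad \mathcal F_\varepsilon([W_0\ 0])\le\mathcal G(W_0)+\varepsilon. \tag{5}$$

### 3.3 Differentiability

The objective is coercive. It is infinitely differentiable for $\varepsilon>0$, and none of our conditions on $k$ depends on $\varepsilon$. For $\varepsilon>0$, a *second-order point* is a point with zero gradient and positive semidefinite Hessian. For $\varepsilon=0$, the term means a local minimiser.

## 4 Optimality Conditions

For $W_0$ with $r$ columns, let

$$\operatorname{dist}(W,W_0)=\min_{RR^T=I_r}\|W-W_0R\|_F .$$

**Theorem 1.** *Assume (3), and let $b$ be arbitrary. If $W$ is a second-order point of $\mathcal F_\varepsilon$, then for every $W_0\in\mathbb R^{(m+n)\times r}$ we have $\|W_2\|_F^2\le6\operatorname{dist}(W,W_0)^2$ and*

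$$\mathcal F_\varepsilon(W)\le\mathcal F_\varepsilon([W_0\ 0])+\frac{36}{\sqrt k}\operatorname{dist}(W,W_0)^2 .$$

*Proof.* Let first $\varepsilon>0$. Write $\mu=1/\sqrt k$, let $\phi_\ell$ be the square root in (4), and put

$$M_\ell=\begin{pmatrix}0&f_\ell g_\ell^T\\ g_\ell f_\ell^T&0\end{pmatrix},\qquad G_\ell=\begin{pmatrix}f_\ell f_\ell^T&0\\0&g_\ell g_\ell^T\end{pmatrix}.$$

Then $z_\ell=\frac12\langle M_\ell,WW^T\rangle-b_\ell$ and $t_\ell=\frac12\langle G_\ell,W_2W_2^T\rangle$. Moreover $\sum\pi_\ell G_\ell\preceq I$ and $\mu t_\ell\le\phi_\ell$. By Cauchy–Schwarz, both $(x^TM_\ell y)^2$ and $(x^TG_\ell y)^2$ are at most $(x^TG_\ell x)(y^TG_\ell y)$.

Define

$$S=\lambda I+\sum_\ell\pi_\ell\frac{z_\ell}{\phi_\ell}M_\ell,\qquad D=\mu I+\sum_\ell\pi_\ell\frac{\mu^2t_\ell}{\phi_\ell}G_\ell ,$$

so that $\mu I\preceq D\preceq2\mu I$. The gradient vanishes, which means

$$SW_1=0,\qquad (S+D)W_2=0. \tag{6}$$

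Along any smooth curve through $W$ the second derivative of $\mathcal F_\varepsilon$ is non-negative, and

$$\ddot\phi_\ell\le\big(z_\ell\ddot z_\ell+\mu^2t_\ell\ddot t_\ell+\dot z_\ell^2+\mu^2\dot t_\ell^2\big)/\phi_\ell .$$

*Moving one excess column.* Move column $i$ of $W_2$ along a line with direction $x$. Then $\dot z_\ell=x^TM_\ell W_2e_i$ and $\dot t_\ell=x^TG_\ell W_2e_i$. The sum of $\dot z_\ell^2+\mu^2\dot t_\ell^2$ over $i$ is at most $4t_\ell\,x^TG_\ell x$. Averaging over the $k$ columns gives

$$0\le x^T(S+D)x+\frac4{k\mu}\|x\|^2,\qquad\text{hence}\qquad S\succeq-6\mu I. \tag{7}$$

*Rotating between the blocks.* Let $x=W_1u$ and $y=W_2v$ for unit vectors $u,v$. Multiply $W$ on the right by the rotation through an angle $\theta$ in the plane of $(u,0)$ and $(0,v)$. This keeps $WW^T$ fixed and replaces $y$ by $y\cos\theta+x\sin\theta$. The second derivative of $\frac12W_2W_2^T$ is $xx^T-yy^T$, and $\dot t_\ell^2\le2t_\ell\,x^TG_\ell x$. Therefore

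$$y^TDy\le x^TDx+2\mu\|x\|^2\le3\,x^TDx. \tag{8}$$

*Convexity.* The objective is a convex function of $(W_1W_1^T,W_2W_2^T)$ with gradient $\frac12(S,S+D)$. Thus

$$\mathcal F_\varepsilon([W_0\ 0])\ge\mathcal F_\varepsilon(W)+\tfrac12\langle S,W_0W_0^T-W_1W_1^T\rangle-\tfrac12\langle S+D,W_2W_2^T\rangle. \tag{9}$$

We now combine these relations. By (6), $W_1^TDW_2=0$, so $W^TDW$ is block diagonal. By (8), each eigenvalue of its second block is at most three times each eigenvalue of the first. The trace of the second block is therefore at most three times the sum of the $k$ smallest eigenvalues of $W^TDW$. The bounds on $D$ and the Eckart–Young theorem give

$$\|W_2\|_F^2\le6\sum_{i>r}\sigma_i(W)^2\le6\operatorname{dist}(W,W_0)^2 .$$

Let $R=[R_1\ R_2]$ attain the distance, and put

$$\Delta=W_0-W_1R_1^T=(W_0R-W)R^T+W_2R_2^T .$$

Then $\|\Delta\|_F^2\le(1+\sqrt6)^2\operatorname{dist}^2\le12\operatorname{dist}^2$. By (6), (7) and (9),

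$$\mathcal F_\varepsilon([W_0\ 0])-\mathcal F_\varepsilon(W)\ge\tfrac12\langle S,\Delta\Delta^T\rangle\ge-36\mu\operatorname{dist}(W,W_0)^2 .$$

Finally, let $W$ minimise $\mathcal F_0$ on a closed ball centred at $W$. Let $W^\varepsilon$ minimise $\mathcal F_\varepsilon(\cdot)+\|\cdot-W\|_F^4$ on that ball. Since $\mathcal F_\varepsilon\to\mathcal F_0$ uniformly, $W^\varepsilon\to W$. At $W^\varepsilon$ the gradient of $\mathcal F_\varepsilon$ is therefore $o(1)$ and its Hessian is at least $-o(1)I$. Hence (6)–(9) hold with errors $o(1)$. The matrices $S$ and $D$ stay bounded, so along a subsequence they converge to matrices satisfying (6)–(9) exactly at $W$. The rest of the argument is unchanged. □

By (5), quadratic growth of $\mathcal G$ now suffices to exclude false minima. We scale the weights so that also $\sum\pi_\ell\le1$, which is what the second inequality in (5) uses. This holds in all applications below.

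**Corollary 1.** *Suppose that $W_0$ has $r$ columns and that, for some $\kappa>0$, $\mathcal G(W)\ge\mathcal G(W_0)+\kappa\operatorname{dist}(W,W_0)^2$ for all $W$. If $k\ge(72/\kappa)^2$, then every second-order point of $\mathcal F_\varepsilon$ has $\operatorname{dist}(W,W_0)^2\le2\varepsilon/\kappa$.*

To verify growth we use the following notation. Let $X_0=U_0\Sigma V_0^T$ be a compact SVD of a rank-$r$ matrix, and let $W_0=\binom{U_0}{V_0}\sqrt\Sigma$. Let $T=\{xV_0^T+U_0y^T\}$ be the tangent space at $X_0$, with orthogonal projection $P_T$. Given $W$, put $E=BC^T-X_0$. Let $\tau$ be the squared Frobenius norm of the part of $W$ orthogonal to the range of $W_0$.

**Lemma 1.** *The following hold.*

1. $\|P_{T^\perp}E\|_*\le\tau/2$.
2. $\operatorname{dist}(W,W_0)^2\le2\tau+2\|U_0^TEV_0\|_*$.
3. *If $Y=U_0V_0^T+Z$ with $Z\in T^\perp$, then* $\frac12\|W\|_F^2-\frac12\|W_0\|_F^2\ge\langle Y,E\rangle+\frac12(1-\|Z\|)\tau$.

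*Proof.* Let $B_\perp$ and $C_\perp$ be the parts of $B$ and $C$ orthogonal to $U_0$ and $V_0$. Put $F_\pm=(U_0^TB\pm V_0^TC)/\sqrt2$. Then

$$\tau=\|B_\perp\|_F^2+\|C_\perp\|_F^2+\|F_-\|_F^2 .$$

Since $P_{T^\perp}E=B_\perp C_\perp^T$, the first claim follows.

For the second, take $R$ from a polar decomposition $F_+=(F_+F_+^T)^{1/2}R$. The Powers–Størmer inequality [21] states that $\|\sqrt P-\sqrt{P'}\|_F^2\le\|P-P'\|_*$ for $P,P'\succeq0$. It gives $\operatorname{dist}^2\le\tau+\|F_+F_+^T-2\Sigma\|_*$. Now use

$$F_+F_+^T-2\Sigma=F_-F_-^T+U_0^TEV_0+V_0^TE^TU_0 .$$

For the third, the matrix $\begin{pmatrix}I&-Y\\-Y^T&I\end{pmatrix}$ vanishes on the range of $W_0$ and is at least $1-\|Z\|$ on its orthogonal complement. Pair it with $\frac12WW^T$ and use $\langle Y,X_0\rangle=\frac12\|W_0\|_F^2$. □

## 5 Structured Operators and Outliers

### 5.1 Operators with a Spectral Gap

Normalise the measurements so that $\|f_\ell\|^2=m$ and $\|g_\ell\|^2=n$. We call $\mathcal A$ *regular* if equality holds in both parts of (3). Its *degree* is

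$$d=\min(m,n)/\|\mathcal A\|^2 .$$

Consider the maps

$$\Phi(F)=\frac1n\sum_\ell\pi_\ell(g_\ell^TFg_\ell)f_\ell f_\ell^T,\qquad \Psi(F)=\frac1m\sum_\ell\pi_\ell(f_\ell^TFf_\ell)g_\ell g_\ell^T .$$

They are adjoint when each Frobenius inner product is divided by the order of the matrices. For a regular operator they preserve the identity and the normalised trace, and they do not increase the operator norm.

The *spectral gap* $\eta$ is defined by letting $1-\eta$ be the norm of $\Phi$ on traceless matrices, for these normalised inner products. The same notion is used in operator scaling [15].

For missing data on a biregular bipartite graph with uniform weights, $d$ is the smaller of the two vertex degrees. In that case $1-\eta$ is the ratio $\sigma_2/\sigma_1$ for the mask. For example, a cyclic band containing a fraction $\beta$ of an $n\times n$ matrix has $d=\beta n$ and $\eta$ of order $\beta^2$.

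**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal A$ be regular with degree $d$ and gap $\eta>0$, let $N=m+n+p$, and suppose that*

$$d\ge c_0\,r\Big(\frac{\log N}{\eta}\Big)^6,\qquad 0<\lambda\le\frac1{c_0\sqrt r\log^2N},\qquad k\ge\Big(\frac{864\,r}{\lambda\eta}\Big)^2. \tag{10}$$

*Let $U_0$ and $V_0$ be independent and uniformly distributed among matrices with $r$ orthonormal columns. With probability at least $1-N^{-10}$, the following holds for all positive diagonal $\Sigma$, all $e\in\mathbb R^p$ and all $\varepsilon\ge0$. If $X_0=U_0\Sigma V_0^T$ and $b=\mathcal A(X_0)+e$, then every second-order point of $\mathcal F_\varepsilon$ satisfies*

$$\frac{\lambda\eta}{24r}\operatorname{dist}(W,W_0)^2+\frac13\|\mathcal A(BC^T-X_0)\|_1\le2\|e\|_1+\varepsilon. \tag{11}$$

*In particular, for exact data every local minimiser of $\mathcal F_0$ has vanishing excess columns and $BC^T=X_0$, and hence solves (1).*

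The largest admissible $\lambda$ gives $k=O(r^3\log^4N/\eta^2)$. The unobserved entries are also controlled, since expanding the product gives

$$\|BC^T-X_0\|_*\le\sqrt{2\|X_0\|_*}\,\operatorname{dist}+\tfrac12\operatorname{dist}^2 .$$

For missing data, neither hypothesis on the operator can be dropped. A row with fewer than $r$ observations is not determined, so at a fixed gap the degree condition is optimal up to logarithms. If $\eta=0$, the pattern is disconnected and $X_0$ is again not determined.

The proof needs an exact dual certificate with uniformly bounded entries. It is constructed in the supplementary material.

**Proposition 1.** *Under the assumptions of Theorem 2, with probability at least $1-N^{-13}$ there is $w\in\mathbb R^p$ such that*

$$\mathcal A^*w=U_0V_0^T+Z,\qquad Z\in T^\perp,\qquad \|Z\|\le1-\eta/2,\qquad \|w\|_\infty\le\tfrac12c_0\sqrt r\log^2N .$$

*Proof of Theorem 2.* Take a Hadamard matrix whose order is the least power of two that is at least $r$, and whose first row consists of ones. Let $\mathcal O$ be the family of matrices $\Pi\operatorname{diag}(s)$, where $\Pi$ is an $r\times r$ cyclic shift and $s$ consists of the first $r$ entries of one of its rows.

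The family contains $I$ and has fewer than $2r^2$ members. The average of $\langle O,\Delta\rangle^2$ over $\mathcal O$ is $\|\Delta\|_F^2/r$. Hence

$$\|\Delta\|_*\le r\max_{O\in\mathcal O}|\langle O,\Delta\rangle|\qquad\text{for all }\Delta\in\mathbb R^{r\times r}. \tag{12}$$

The pair $(U_0O,V_0)$ has the same distribution and the same tangent space as $(U_0,V_0)$. By Proposition 1 and a union bound, with probability at least $1-N^{-10}$ every $O\in\mathcal O$ has a certificate

$$\mathcal A^*w_O=U_0OV_0^T+Z_O,\qquad \|w_O\|_\infty\le1/(2\lambda).$$

Fix any $W$ and put $\rho=\|\mathcal A(E)\|_1$. Pairing this certificate with $E$ and using Lemma 1(1) gives

$$|\langle O,U_0^TEV_0\rangle|\le\frac\rho{2\lambda}+\frac\tau2 .$$

By (12) and Lemma 1(2), $\operatorname{dist}^2\le3r\tau+r\rho/\lambda$.

Let $\mathcal G_0$ denote $\mathcal G$ with $e=0$. Lemma 1(3), applied with $Y=\mathcal A^*w_I$, yields

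$$\mathcal G_0(W)-\mathcal G_0(W_0)\ge\frac{\lambda\eta}4\tau+\frac\rho2\ge\frac{\lambda\eta}{12r}\operatorname{dist}^2+\frac\rho3 .$$

Since $|\mathcal G-\mathcal G_0|\le\|e\|_1$, Theorem 1 and (5) bound the left side at a second-order point by

$$2\|e\|_1+\varepsilon+\frac{36}{\sqrt k}\operatorname{dist}^2 .$$

By (10), $36/\sqrt k\le\lambda\eta/(24r)$, which proves (11). If $e=0$ and $\varepsilon=0$, the distance is zero, and $W_2=0$ by Theorem 1. □

It is enough that the operator *contains* a regular one. Suppose that $\pi$ satisfies only (3), and that some weights $0\le\pi'\le\chi\pi$ are regular with the required degree and gap. A certificate $w$ for $\pi'$ gives the certificate $(w_\ell\pi'_\ell/\pi_\ell)_\ell$ for $\pi$. Theorem 2 therefore holds with the upper bound on $\lambda$ divided by $\chi$. The solver does not need to know $\pi'$.

### 5.2 Outliers

Corollary 1 also applies to corrupted data. Here no randomness is needed. Let all entries be observed, so that $\mathcal A(X)_{ij}=\sqrt{mn}\,X_{ij}$ and $\pi_{ij}=1/(mn)$.

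**Theorem 3.** *Suppose that the rows of $U_0$ and $V_0$ have squared norms at most $\beta/m$ and $\beta/n$, respectively. Let $b$ differ from $\mathcal A(X_0)$, by arbitrary amounts, in at most a fraction $1/(16\beta)$ of each row and each column. If $\lambda=1/(4\beta)$ and $k\ge(2304\beta)^2$, then every second-order point of $\mathcal F_\varepsilon$ has $\operatorname{dist}(W,W_0)^2\le64\beta\varepsilon$. In particular, every local minimiser of $\mathcal F_0$ has $BC^T=X_0$.*

*Proof.* The estimates for sparse matrices are those of [6, 14]. Let $\theta=1/(16\beta)$ and $\rho=\|\mathcal A(E)\|_1$. Let $G$ equal $\operatorname{sign}(E)$ on the corrupted entries and zero elsewhere.

The Schur test gives $\|G\|\le\theta\sqrt{mn}$. The entries of $U_0U_0^TG$, $GV_0V_0^T$ and $U_0U_0^TGV_0V_0^T$ are all at most $\theta\beta$ in absolute value. So those of $P_TG$ are at most $3\theta\beta$. By Lemma 1(1), the corrupted entries contribute to $\rho$ the amount

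$$\langle G,E\rangle/\sqrt{mn}\le3\theta\beta\rho+\theta\tau/2 .$$

The data term at $W$ therefore exceeds its value at $W_0$ by at least $(1-6\theta\beta)\rho-\theta\tau$.

For every orthogonal $O$, the entries of $U_0OV_0^T$ are at most $\beta/\sqrt{mn}$ in absolute value. Hence $\|U_0^TEV_0\|_*\le\beta\rho$. Lemma 1(3) with $Z=0$, followed by Lemma 1(2), gives

$$\mathcal G(W)-\mathcal G(W_0)\ge\frac\tau{16\beta}+\frac38\rho\ge\frac1{32\beta}\operatorname{dist}(W,W_0)^2 .$$

Now apply Corollary 1. □

The tolerated fraction has the same order as for the convex relaxation [14]. In the landscape theorem of [10] it decreases with the condition number of $X_0$, while the $\ell_1$ result of [8] concerns non-negative matrices of rank one.

## 6 Why a Different Regulariser?

One might hope that Theorem 2 also holds for the objective of [22]. For $r=1$ that objective is

$$2\sum_{i<j}\gamma_i\gamma_j+\|\mathcal A(BC^T)-b\|^2. \tag{13}$$

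Let $m=n$ be even and split the indices into two halves. Observe every entry, $\mathcal A(X)_{ij}=nX_{ij}$. Use the weight $(2-\eta)/n^2$ if $i$ and $j$ lie in the same half, and $\eta/n^2$ otherwise. This operator is regular, has gap $\eta$, and has degree at least $n/2$. For fixed $\eta$ and large $n$, Theorem 2 applies with $k=O(\log^4n)$.

**Proposition 2.** *Let $0<\eta<1/100$ and $b=\mathcal A(uv^T)$, where $u$ and $v$ are independent uniform unit vectors. With probability tending to one as $n\to\infty$, for every number of columns, (13) has a local minimiser with $\|BC^T-uv^T\|_F\ge0.4$.*

*Proof.* Let $u_1,u_2$ and $v_1,v_2$ be the normalised restrictions of $u$ and $v$ to the two halves, and put $x_{ab}=u_a^TXv_b$. With probability tending to one, all four numbers are at least $0.4$ at $X=uv^T$. Define

$$\mathcal N(X)=2\sum_{i<j}\sigma_i(X)\sigma_j(X)+\|\mathcal A(X)-b\|^2 .$$

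Changing the sign of the off-diagonal blocks of $uv^T$ gives a rank-one matrix with $x_{12}<0$ and $\mathcal N\le4\eta<0.04$.

If instead $x_{12}=0$, then $\mathcal N\ge0.04$. Indeed, either some $x_{aa}$ is off by at least $0.2$, or $\sigma_1\sigma_2\ge x_{11}x_{22}\ge0.04$.

The function $\mathcal N$ is coercive. For any rank bound, its minimum over $\{x_{12}\le0\}$ is therefore attained at a point with $x_{12}<0$, and this point is a local minimiser.

The triangle inequality for the nuclear norm of the second exterior power of $BC^T$ gives $\sum_{i<j}\sigma_i\sigma_j\le\sum_{i<j}\gamma_i\gamma_j$. Equality holds for the factors $U\sqrt\Sigma$ and $V\sqrt\Sigma$ of an SVD. These factors are thus a local minimiser of (13). □

With one column, (13) is the plain factorisation of (1), so that problem has a false minimum as well. The two halves of the matrix have opposite orientations. Turning one of them requires a temporary increase in rank, which (13) penalises strongly. In (4) the additional cost of using the excess columns is only of order $1/\sqrt k$.

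## 7 Non-Rigid Structure From Motion

In the model of Dai et al. [7], row $i$ of $X^\sharp\in\mathbb R^{m\times3P}$ contains the positions of $P$ points in frame $i$, and $X^\sharp$ has rank $r$. The known orthographic camera $R_i\in\mathbb R^{2\times3}$ has unit viewing direction $v_i$, so $R_i^TR_i=I-v_iv_i^T$. Point $j$ is seen in frame $i$ when $(i,j)\in\Omega$.

Each observation gives two rank-one measurements, which we weight uniformly. No temporal smoothness term is used.

**Corollary 2.** *Let $\Omega$ be biregular with spectral gap $\eta_\Omega>0$. Suppose that, for each point, the average of $v_iv_i^T$ over the frames that see it is $I/3$. Then the operator is regular, with*

$$d=\frac{2|\Omega|}{\max(m,3P)},\qquad \eta\ge\frac{\eta_\Omega}2 .$$

*Consequently, Theorem 2 applies to a randomly oriented $X^\sharp$ as soon as $|\Omega|\ge32c_0\,r\max(m,3P)(\log N/\eta_\Omega)^6$.*

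*Proof.* Regularity follows from the two assumptions. The operator $\mathcal A^*\mathcal A$ is $3mP/(2|\Omega|)$ times an orthogonal projection, which gives $d$.

Let $F$ be traceless with diagonal entries $a_i$. Let $\bar a_j$ and $s_j^2$ be their mean and variance over the frames that see point $j$. Then $\Psi(F)$ is block diagonal, with blocks

$$\bar a_jI-\tfrac32\operatorname{avg}_{i\sim j}\,(a_i-\bar a_j)v_iv_i^T .$$

The second term is traceless. Since $\operatorname{avg}_{i\sim j}(v_i^THv_i)^2\le\|H\|_F^2/3$ for all $H$, Cauchy–Schwarz bounds its squared Frobenius norm by $3s_j^2/4$.

The normalised squared norm of $\Psi(F)$ is therefore at most

$$\operatorname{avg}_j\big(\bar a_j^2+s_j^2/4\big)\le\frac{1+3(1-\eta_\Omega)^2}4\operatorname{avg}_ia_i^2\le\Big(1-\frac{\eta_\Omega}2\Big)^2\frac{\|F\|_F^2}m .\qquad\square$$

If every three viewing directions of a point are linearly independent, Forster's theorem [9] provides a linear change of that point's coordinates after which the normalised directions are isotropic. This does not alter the rank. The assumption of random orientation then refers to the new coordinates.

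## 8 Conclusions

When the excess columns smooth the data term, quadratic growth of the factorised nuclear norm objective is enough to rule out false minima. This gives guarantees for fixed structured operators, which need not be restricted isometries or good expanders.

The results have limits. Theorem 2 assumes random singular vectors, which is an idealisation of real scenes. With noise it gives an error bound, not the exact solution of (1). The constants are large, we have not shown that the factor $r^3$ is necessary, and the objective has not been evaluated experimentally.

## Supplementary Material: Proof of Proposition 1

We use the least-squares certificate of [5]. Since the operator is fixed, no independent batches of measurements are available for its analysis. Instead we regard the certificate as a function of Gaussian factors and control it through its derivative.

### A Tools and Conventions

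Write $[F]_q=(\mathbb E\|F\|^q)^{1/q}$. Primes denote independent copies. We use three known facts. The first two hold for every seminorm and every $q\ge1$.

**(G1)** *Maurey–Pisier inequality* [20]. If $G$ is a centred Gaussian vector and $f$ is locally Lipschitz with a derivative of polynomial growth, then $[f(G)-\mathbb Ef(G)]_q\le2[Df(G)G']_q$.

**(G2)** *Comparison.* If centred Gaussian vectors satisfy $\operatorname{Cov}G_1\preceq\operatorname{Cov}G_2$, then $[G_1]_q\le[G_2]_q$. This follows from Jensen's inequality.

**(G3)** *Iterated non-commutative Khintchine inequality* [1, 12]. Let $z_i,z_j'$ be independent standard normal variables and let $T_{ij}$ be fixed matrices. Let $Q\ge2$ exceed the logarithm of all dimensions involved. Then $[\sum z_iz_j'T_{ij}]_Q$ is at most an absolute constant times $Q$ times the largest of

$$\Big\|\sum T_{ij}T_{ij}^T\Big\|^{1/2},\qquad\Big\|\sum T_{ij}^TT_{ij}\Big\|^{1/2},\qquad\|(T_{ij})_{i,j}\|,\qquad\|(T_{ij})_{j,i}\| .$$

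The last two are block matrices, with block rows indexed by $i$ and by $j$, respectively.

Put $\mathcal H=\mathcal A^*\mathcal A$, $h=\|\mathcal H\|$ and $\mathcal K=\mathcal H-\mathrm{Id}$. Since $\operatorname{tr}\mathcal H=mn$, we have $1\le h\le mn$. Set

$$q=\lceil14\log N\rceil,\qquad Q=c_1q^2,\qquad\zeta=Q\sqrt{r/d}.$$

The absolute constant $c_1$ is chosen first, and $c_0$ is then taken large. The symbol $\lesssim$ hides absolute constants independent of $c_0$. By (10), $1/\eta\le N$ and

$$N^{-1/2}\le\zeta\lesssim c_0^{-1/2}\eta^3/\log N. \tag{14}$$

Every random quantity below is bounded by a polynomial of bounded degree in $N$ and the Frobenius norms of the Gaussian matrices. For large $c_1$, Hölder's inequality shows that an event of probability $O(e^{-Q/2})$ contributes at most $N^{-20}$ to its $L^q$ norm. We absorb such terms in multiples of $\zeta$. In particular, by Markov's inequality, a factor with $[F]_{Q/2}\le a$ may be replaced by $3a$ inside an $L^q$ norm.

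Let $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent centred Gaussian entries with variances $1/m$ and $1/n$. For $x\in\mathbb R^{m\times r}$ and $y\in\mathbb R^{n\times r}$ define

$$J_1(y)x=J_2(x)y=\mathcal A(xy^T),\qquad J_1=J_1(V),\qquad J_2=J_2(U).$$

For $u\in\mathbb R^r$, the average over $j$ of $\|J_2(x)(e_ju^T)\|^2$ is $\|xu\|^2$. Hence

$$\|x\|\le\|J_2(x)\|,\qquad\|U^TU-I\|\le\|J_2^*J_2-I\|. \tag{15}$$

All statements have counterparts with the two sides exchanged.

### B Quadratic Estimates

**Lemma 2.** *We have*

$$[J_1(V)^*J_1(V')]_Q+[J_1^*J_1-I]_Q\lesssim Q\sqrt{rh/n}\le\zeta. \tag{16}$$

*If $\Theta$ is the matrix $\mathcal K(UV^T)$ or the operator $y\mapsto\mathcal K(Uy^T)V$, then*

$$\big[(\|\Theta\|-1+\eta)_+\big]_Q\le\eta/100. \tag{17}$$

*Proof.* We begin with a general estimate. Let $M_1,\dots,M_n$ be linear maps with $\sum M_j^*M_j\preceq nI$. Suppose that the block matrices $(M_i^*M_j)_{i,j}$ and $(M_j^*M_i)_{i,j}$ have norm at most $a\le n/r$. Let $L(V)$ be the block row with blocks $\sum_jV_{js}M_j$, for $s=1,\dots,r$.

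As a bilinear form in standard normal variables, $L(V)^*L(V')$ has coefficients $n^{-1}e_se_{s'}^T\otimes M_i^*M_j$. Note that $\|\sum M_jM_j^*\|\le a$. The four norms in (G3) are therefore at most $\sqrt{ra/n}$, $\sqrt{ra/n}$, $ra/n$ and $a/n$. Together with (G1), this gives

$$[L(V)^*L(V')]_Q+\big[L(V)^*L(V)-\mathbb EL(V)^*L(V)\big]_Q\lesssim Q\sqrt{ra/n}. \tag{18}$$

Take $M_jx=\mathcal A(xe_j^T)$. Then $\sum M_j^*M_j=nI$. Both block matrices equal $\mathcal H$, because the measurements have rank one. This proves (16).

For (17), a singular value decomposition of $\Phi$ gives

$$\mathcal K(X)=\sum_\nu s_\nu E_\nu XF_\nu,\qquad0<s_\nu\le1-\eta .$$

The matrices $E_\nu$ and $F_\nu$ are symmetric and traceless, with $\langle E_\nu,E_{\nu'}\rangle=m\delta_{\nu\nu'}$ and $\langle F_\nu,F_{\nu'}\rangle=n\delta_{\nu\nu'}$. Taking partial traces in $\mathcal H^2\preceq h\mathcal H$ yields

$$\sum s_\nu^2E_\nu^2\preceq hI,\qquad\sum s_\nu^2F_\nu^2\preceq hI. \tag{19}$$

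Split $\mathcal K=\mathcal K_++\mathcal K_-$ according to whether $s_\nu\ge\theta$ or $s_\nu<\theta$. Here $\theta=c_2\eta/Q$, with $c_2$ a small absolute constant.

*Large singular values.* Let $L_U=[\sqrt{s_\nu}E_\nu U]_{s_\nu\ge\theta}$ and $L_V=[\sqrt{s_\nu}F_\nu V]_{s_\nu\ge\theta}$. In both cases the contribution of $\mathcal K_+$ to $\Theta$ has norm at most $\|L_U\|\|L_V\|$.

Apply (18) with $M_j=[\sqrt{s_\nu}F_\nu e_j]_{s_\nu\ge\theta}$, for which $\sum M_j^*M_j=n\operatorname{diag}(s_\nu)$. By (19), the first block matrix has norm $\|\sum_{s_\nu\ge\theta}s_\nu F_\nu^2\|\le h/\theta$. The second has the bilinear form

$$\sum_{\nu,\nu'}\sqrt{s_\nu s_{\nu'}}\,\langle F_\nu y_{\nu'},F_{\nu'}x_\nu\rangle ,$$

and obeys the same bound by Cauchy–Schwarz. Hence $\|L_U\|^2$ and $\|L_V\|^2$ exceed $1-\eta$ by at most $O(\zeta/\sqrt\theta)$ in $L^Q$.

*Small singular values.* By Cauchy–Schwarz and (19), $\|\mathcal K_+\|\le h/\theta$. Thus $\|\mathcal K_-\|\le2h/\theta$. Put

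$$T_{ij}=(mn)^{-1/2}\sum_{s_\nu<\theta}s_\nu E_\nu e_ie_j^TF_\nu .$$

By (19), the first two norms in (G3) for this family are at most $d^{-1/2}$. The third is at most $\theta$, by orthogonality of the $E_\nu$ and of the $F_\nu$. The fourth is $\|\mathcal K_-\|/\sqrt{mn}\le2/(\theta d)$.

The contribution of $\mathcal K_-$ to $\Theta$ has coefficients $\delta_{ss'}T_{ij}$ in the first case and $e_{s'}e_s^T\otimes T_{ij}$ in the second. In both cases the four norms grow by at most the factors $\sqrt r$, $\sqrt r$, $1$ and $r$. By (G3), this contribution has $L^Q$ norm

$$\lesssim\zeta+c_2\eta+\zeta^2/(c_2\eta).$$

Choose $c_2$ small and then $c_0$ large. By (14), $\zeta/\sqrt\theta\lesssim\eta^{5/2}/\sqrt{c_0c_2}$. This also justifies the condition $a\le n/r$ used above, and (17) follows. □

### C The Correction Term

Define the seminorm

$$|x|_V=\|\mathcal H(xV^T)\|+\|J_2(x)\|+\frac{\|\mathcal A(xV^T)\|_\infty}{Q\sqrt r},$$

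and define $|y|_U$ symmetrically. The seminorm $|\cdot|_V$ does not depend on $U$.

Each entry of $\mathcal A(UV^T)$ is a sum of $r$ products of independent standard normal variables, so it has $L^Q$ norm $O(Q\sqrt r)$. Since $p^{1/Q}\lesssim1$, Lemma 2 and (15) give

$$[\,|U|_V]_Q\lesssim1. \tag{20}$$

Let $\mathcal E$ be the open event on which $\|J_i^*J_i-I\|<c_3\zeta$ for $i=1,2$, and $\|\Theta\|<1-0.9\eta$ for both choices of $\Theta$. For a suitable absolute $c_3$, its complement has probability at most $4e^{-Q}$.

**Lemma 3.** *There are functions $x,y$ of $(U,V)$ with $[\,|x|_V+|y|_U]_q\le\eta/100$ such that*

$$Z=\mathcal K(UV^T)+\mathcal H(xV^T+Uy^T)$$

*satisfies $ZV=0$ and $Z^TU=0$ on $\mathcal E$.*

*Proof.* **Step 1: construction.** On pairs $(x,y)$ define

$$J(x,y)=J_1x+J_2y,\qquad\Gamma(x,y)=U^Tx-y^TV,\qquad K=J^*J+\Gamma^*\Gamma .$$

The diagonal blocks of $K$ dominate $J_i^*J_i$, and its off-diagonal block is $y\mapsto\mathcal K(Uy^T)V$. Therefore

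$$K\succeq(\eta/2)I\quad\text{on }\mathcal E. \tag{21}$$

Put

$$\varrho=-\big(\mathcal K(UV^T)V,\ \mathcal K(UV^T)^TU\big),\qquad\xi=(x,y)=\psi(K)\varrho,\qquad\psi(t)=\frac1{\max(t,\eta/2)} .$$

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. So $\xi$ is locally Lipschitz, and it and its derivative obey the polynomial bounds assumed in Section A.

We have $\Gamma^*M=(UM,-VM^T)$, so $J\Gamma^*=0$. Also $\Gamma\varrho=0$. Hence $\ker\Gamma$ is invariant under $K$ and contains $\varrho$, and $\Gamma\xi=0$ everywhere. On $\mathcal E$ it follows that $J^*J\xi=\varrho$, which says exactly that $ZV=0$ and $Z^TU=0$.

The construction has two symmetries. First, $x$ is odd in $U$ and $y$ is odd in $V$. Second, replacing $(U,V)$ by $(UO,VO)$, with $O$ orthogonal, replaces $(x,y)$ by $(xO,yO)$.

Let $\Xi=|x|_V+|y|_U$. Let $L$ be the operator norm of the derivative of $\xi$ with respect to $(U,V)$, and put $\Lambda=1+[L]_q$.

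**Step 2: the derivative.** On $\mathcal E$, differentiating $K\xi=\varrho$ gives

$$K\dot\xi=\dot\varrho-\dot J^*J\xi-J^*\dot J\xi-\Gamma^*\dot\Gamma\xi .$$

With $R=\mathcal H(xV^T+Uy^T)$,

$$\dot J^*J\xi=(R\dot V,R^T\dot U),\qquad\dot J\xi=J_2(x)\dot V+J_1(y)\dot U,\qquad\dot\Gamma\xi=\dot U^Tx-y^T\dot V .$$

By (15), each of these has norm $\lesssim\Xi\|(\dot U,\dot V)\|_F$. On $\mathcal E$, the operators $J$ and $\Gamma$ and the derivative of $\varrho$ have norm $O(1)$. By (21),

$$\Lambda\lesssim(1+[\Xi]_q)/\eta. \tag{22}$$

We also need a more precise formula. Put $P_1=J_1^*J_1(y)$ and $P_2=J_2^*J_2(x)$. The first block of $J^*J\xi=\varrho$ reads

$$J_1^*J_1x+J_1^*\mathcal A(Uy^T)=-J_1^*J_1U+UV^TV .$$

Differentiate with respect to $U$ and use (15). This gives

$$\partial_Ux=-P_1-J_1^*J_2\,\partial_Uy+R_1,\qquad[R_1]_q\lesssim\zeta\Lambda, \tag{23}$$

where the identity defines $R_1$ also outside $\mathcal E$.

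**Step 3: the fluctuation of $P_1$.** The derivative of $P_1$ in the direction $(U',V')$ is

$$J_1(V)^*J_1(\dot y)+J_1(V')^*J_1(y).$$

Given $(U,V)$, the matrix $\dot y$ is Gaussian with covariance at most $L^2I/\min(m,n)$. By (G2) it may be replaced by $L\sqrt{n/\min(m,n)}\,V''$. By (16), the first term then has $L^q$ norm $\lesssim\zeta\Lambda$.

For the second term, condition on $V'$ and note that $\mathbb Ey=0$. By (G1) we may replace $y$ by its derivative in a fresh Gaussian direction, and the same bound follows. Applying (G1) to $P_1$ itself, we obtain

$$[P_1-\mathbb EP_1]_q\lesssim\zeta\Lambda. \tag{24}$$

**Step 4: the mean of $P_1$.** By the second symmetry, $\mathbb E\partial_Ux$ and $\mathbb E\partial_Vy$ commute with right multiplication by every orthogonal matrix. They are therefore left multiplications by matrices $A_1\in\mathbb R^{m\times m}$ and $A_2\in\mathbb R^{n\times n}$.

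Gaussian integration by parts gives $\mathbb E[y_{js}V_{j's'}]=(A_2)_{jj'}\delta_{ss'}/n$. Since

$$P_1\dot U=\sum_\ell\pi_\ell f_\ell f_\ell^T\,\dot U\,y^Tg_\ell g_\ell^TV ,$$

the operator $\mathbb EP_1$ is left multiplication by $\Phi(A_2)$.

Next, $\mathbb EJ_2J_2^*=(r/m)\mathcal A\mathcal A^*\preceq(r/d)I$ and $\mathbb EJ_1^*J_1=I$. As $J_1$ and $J_2$ are independent, Cauchy–Schwarz gives

$$\|\mathbb E[J_1^*J_2\,\partial_Uy]\|\le\|\mathbb EJ_1^*J_2J_2^*J_1\|^{1/2}[L]_2\le\zeta\Lambda .$$

Taking expectations in (23) and in its counterpart, we obtain

$$\|A_1+\Phi(A_2)\|+\|A_2+\Psi(A_1)\|\lesssim\zeta\Lambda. \tag{25}$$

The expected trace of the identity $\Gamma\xi=0$ shows that $A_1$ and $A_2$ have the same normalised trace $\bar a$. By (25), $|\bar a|\lesssim\zeta\Lambda$.

Since $\Phi$ and $\Psi$ do not increase the operator norm, (25) also gives

$$\|A_1-(\Phi\Psi)^tA_1\|\lesssim t\zeta\Lambda\qquad\text{for all integers }t\ge1 .$$

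For $t=\lceil\log N/\eta\rceil$, the spectral gap gives

$$\|(\Phi\Psi)^tA_1-\bar aI\|\le(1-\eta)^{2t}\sqrt m\,\|A_1\|\le\tfrac12\|A_1\| .$$

Thus $\|A_1\|\lesssim t\zeta\Lambda$, and likewise for $A_2$. With (24),

$$[P_1]_q+[P_2]_q\lesssim\zeta\Lambda\log N/\eta. \tag{26}$$

**Step 5: closing the estimate.** Condition on $V$. Then $|\cdot|_V$ is a fixed seminorm, and $x$ has mean zero because it is odd in $U$. By (G1) and (23),

$$[\,|x|_V]_q\lesssim\big[\,|(R_1-P_1)U'|_V\big]_q+\big[\,|J_1^*J_2(\partial_Uy)U'|_V\big]_q .$$

By (G2), the first term is at most $\big[\,\|R_1-P_1\|\,|U'|_V\big]_q$. By (20), (23) and (26), this is $\lesssim\zeta\Lambda\log N/\eta$.

In the second term, (G2) lets us replace $(\partial_Uy)U'$ by $L\sqrt{n/m}\,V'$. Now

$$J_1^*J_2V'=\big(J_1(V)^*J_1(V')\big)U ,$$

and the operator in brackets is independent of $U$. Apply (G2) conditionally on $V$ and $V'$, and then use (16) and (20). This gives

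$$\big[\,|J_1^*J_2V'|_V\big]_{Q/2}\le[J_1(V)^*J_1(V')]_Q\,[\,|U|_V]_Q\lesssim Q\sqrt{rh/n}.$$

The second term is therefore $\lesssim\zeta\Lambda$.

The same argument applies to $y$. With (22) and (14),

$$[\Xi]_q\lesssim\frac{\zeta\log N}{\eta^2}\big(1+[\Xi]_q\big)\lesssim c_0^{-1/2}\eta\,\big(1+[\Xi]_q\big).$$

Since $[\Xi]_q$ is finite, it is at most $\eta/100$ when $c_0$ is large. □

### D From Gaussian to Orthonormal Factors

*Proof of Proposition 1.* Write $U=U_0(U^TU)^{1/2}$ and $V=V_0(V^TV)^{1/2}$. The four factors are independent, and $U_0,V_0$ have the required distribution. By rotational invariance, (15) and (16),

$$\mathbb E[UV^T\mid U_0,V_0]=\sigma U_0V_0^T$$

for a constant $\sigma$ with $|\sigma-1|\lesssim\zeta$.

Take $x,y,Z$ from Lemma 3 and put $\tilde w=\mathcal A(UV^T+xV^T+Uy^T)$. Then $\mathcal A^*\tilde w=UV^T+Z$, and $P_TZ=0$ on $\mathcal E$. Lemmas 2 and 3 and (20) give

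$$\big[(\|Z\|-1+\eta)_+\big]_q\le\frac\eta{50},\qquad\big[\,\|P_TZ\|_F\big]_q\le N^{-20},\qquad\big[\,\|\tilde w\|_\infty\big]_q\lesssim Q\sqrt r .$$

Define $\bar w=\sigma^{-1}\mathbb E[\tilde w\mid U_0,V_0]$ and $\bar Z=\sigma^{-1}\mathbb E[Z\mid U_0,V_0]$. Then $\mathcal A^*\bar w=U_0V_0^T+\bar Z$.

The space $T$ depends only on $(U_0,V_0)$, and the three functions estimated above are convex. By the conditional Jensen inequality and Markov's inequality, with probability at least $1-3e^{-q}$,

$$\|\bar Z\|\le1-\tfrac34\eta,\qquad\|P_T\bar Z\|_F\le3N^{-20},\qquad\|\bar w\|_\infty\lesssim Q\sqrt r .$$

It remains to remove the small tangential part. Every $M\in T$ can be written as $x_1V^T+Uy_1^T$ with $\Gamma(x_1,y_1)=0$, because the range of $\Gamma^*$ contributes nothing to this sum. On $\mathcal E$, (15) and (21) therefore give

$$\|\mathcal A(M)\|^2\ge\frac\eta8\|M\|_F^2\qquad\text{for all }M\in T .$$

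Hence there is $M\in T$ with $P_T\mathcal H(M)=P_T\bar Z$ and $\|M\|_F\le24N^{-20}/\eta$. Put $w=\bar w-\mathcal A(M)$. Then

$$\mathcal A^*w-U_0V_0^T=\bar Z-\mathcal H(M)\in T^\perp .$$

Since $h\le N^2$ and $1/\eta\le N$, this matrix has norm at most $1-\eta/2$. Also $\|\mathcal A(M)\|_\infty\le N\|M\|_F\le1$, so $\|w\|_\infty\lesssim\sqrt r\log^2N$. For large $c_0$ this is the stated bound.

The total probability of failure is at most $3e^{-q}+4e^{-Q}\le N^{-13}$. □
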